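# The computational advantage of second order duality for convex polynomial multiobjective programming with arbitrary cone constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider multiobjective programs in $n$ variables whose objectives are convex polynomials and whose cone constraint is given by a cone-convex polynomial map, all of fixed degree. We introduce a second order dual in which the gradient and the Hessian are taken at different points. A randomized method based on this dual finds, in a given ball, an $\varepsilon$-feasible and $\varepsilon$-weakly efficient point together with a dual certificate. It uses an expected $n^{1/3+o(1)}\log^2(1/\varepsilon)$ evaluations, each returning the values, gradients and Hessians of all the data at one point. Here $\varepsilon$ is relative to a bound on the data in the ball. The count does not depend on the number of objectives, the number of constraints, the cones or any condition number, and no constraint qualification is needed. Work between evaluations is not counted. First order methods are known to need nearly $n$ evaluations at inverse polynomial accuracy. No exponent smaller than $1/3$ is valid for all degrees.

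**Keywords** multiobjective programming, cone constraints, second order duality, convex polynomials, oracle complexity

**MSC(2020)** 90C23, 90C29, 90C46, 90C60

## 1 Introduction

Second order duals were introduced by Mangasarian [13] and developed by Mond [14]. Tang, Yan and Yang [17] proposed four such duals for the problem

$$\text{(MOP)}\qquad \min f(x)\quad\text{s.t.}\quad g(x)\in C_2^*,\quad x\in C_1,$$

where $f:\mathbb R^n\to\mathbb R^q$, $g:\mathbb R^n\to\mathbb R^m$, $C_1$ and $C_2$ are closed convex cones, and $*$ denotes the polar. With $L=\lambda^Tf+y^Tg$ and $e=(1,\dots,1)^T$, their first model is

$$\begin{aligned}(\mathrm{ND}')_1\quad\max\ & f(u)+\big\{y^Tg(u)-\tfrac12p^T\nabla^2L(u)p-u^T[\nabla L(u)+\nabla^2L(u)p]\big\}e\\ \text{s.t. }& -[\nabla L(u)+\nabla^2L(u)p]\in C_1^*,\quad y\in C_2,\quad\lambda>0,\quad\lambda^Te=1.\end{aligned}$$

The motive given in [17], as in much of this literature, is a computational advantage over first order duality. The duality theorems do not measure this advantage, and it cannot hold without structure. The value of $(\mathrm{ND}')_1$ need not be a lower bound for convex data: for the unconstrained minimization of $x^4$ it is $u^4/3$. Moreover, general convex problems need order $n\log(1/\varepsilon)$ evaluations at high accuracy, whatever local information is returned [15].

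Convex polynomials are a natural class in which to look for an advantage. Ahmadi, Chaudhry and Zhang [2, Lemma 5] showed that they lie above a damped second order Taylor model. Slot, Steurer and Wiedmer [16] used this to minimize them over polyhedra in polynomial time. Lee, Sisarat and Jiao [12] studied semidefinite relaxations of the multiobjective problem. Cutting plane methods use $O(n\log(1/\varepsilon))$ first order evaluations for any number of constraints [15]. Braverman et al. [4] proved that randomized first order methods need $n/\operatorname{polylog}n$ evaluations to minimize even one convex quadratic to inverse polynomial accuracy. Iteration bounds with exponent at most $1/3$ are known for special objectives, including network flows [8], $\ell_p$ regression [1, 7, 10] and structured quartics [6]. See also [9] for the preconditioning of quartics.

We know of no earlier high-accuracy bound that is sublinear in $n$ and allows any number of polynomial objectives and constraints. Theorem 3.4 and Corollary 3.7 give the expected bound $n^{1/3+o(1)}\log^2(1/\varepsilon)$ on the number of second order evaluations, for convex polynomial data of fixed degree that are bounded on a given ball.

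The difficulty is that the scalarized objective is nonsmooth, while a search for the optimal multiplier has a cost that grows with $q+m$. Our method makes no such search. It imposes the second order dual inequalities for all multipliers at once, and its steps never single one out. It therefore minimizes the optimal Lagrangian without knowing which Lagrangian that is. Converse duality then yields the primal solution. As a complement, Theorem 3.9 shows that no exponent below $1/3$ works for all degrees.

## 2 Preliminaries

Fix $d\ge2$ and let $n\ge2$. The letters $C$ and $c$, without subscripts, denote positive constants that depend only on $d$ and may change from line to line. We write $\mathbb B$ for the Euclidean unit ball and $A[v]=v^TAv$. The *nodes* of a segment are its $d+1$ equally spaced points, including the endpoints.

**Definition 2.1.** (MOP) is a *convex polynomial program of degree $d$* if the components of $f$ and $g$ are polynomials of degree at most $d$, and every $f_i$ and every $y^Tg$ with $y\in C_2$ is convex on $\mathbb R^n$.

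**Definition 2.2.** A *normalized family* is an affine map $w\mapsto L_w$ on a nonempty compact convex subset $W$ of a Euclidean space, such that each $L_w$ is a polynomial of degree at most $d$, is convex on $\mathbb R^n$, and satisfies $|L_w|\le1$ on $\mathbb B$. An *evaluation* at $u\in\mathbb R^n$ returns the map $w\mapsto(L_w(u),\nabla L_w(u),\nabla^2L_w(u))$.

For a nonempty compact convex set $X\subseteq\mathbb B$ and $x\in X$, put

$$F(x)=\max_{w\in W}L_w(x),\qquad \operatorname{gap}(x)=F(x)-\max_{w\in W}\min_{\zeta\in X}\{L_w(x)+\nabla L_w(x)^T(\zeta-x)\}.$$

One evaluation determines $\operatorname{gap}(x)$, and $F(x)-\min_XF\le\operatorname{gap}(x)$. A method knows $d$, $X$ and $W$, and learns about the family only through evaluations.

For a convex polynomial $h$ of degree at most $d$, write

$$H=\nabla^2h,\qquad \ell_x(\zeta)=h(x)+\nabla h(x)^T(\zeta-x),$$

$$D(x,v)=h(x+v)-\ell_x(x+v),\qquad\rho(x,u)=D(x,u-x).$$

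**Lemma 2.3.** *For all $x,u,u',v\in\mathbb R^n$ and $\tau\in\mathbb R$,*

$$H(x)[v]\le CD(x,v),\qquad D(x,\tau v)\le C\max\{\tau^2,|\tau|^d\}D(x,v),\tag{2.1}$$

$$D(u,v)\le C\big(\rho(x,u)+D(x,v)\big),\tag{2.2}$$

$$\rho(u,u')\le C\big(\rho(x,u)+\rho(x,u')\big),\qquad \rho(u,x)\le C\rho(x,u).\tag{2.3}$$

*If $A$ is the sum of the Hessians at the nodes of a segment, then*

$$H(u)\preceq CA\quad\text{for every $u$ on that segment}.\tag{2.4}$$

*Proof.* The polynomial $\tau\mapsto D(x,\tau v)$ has no constant or linear term, and lies between $0$ and $D(x,v)$ on $[0,1]$. By equivalence of norms on univariate polynomials of degree at most $d$, its coefficients are bounded by $CD(x,v)$. This proves (2.1).

Put $\psi=D(x,\cdot)$. Convexity and (2.1) give $\psi(v'\pm v)\le C(\psi(v')+\psi(v))$. With $v'=u-x$,

$$D(u,v)+D(u,-v)=\psi(v'+v)+\psi(v'-v)-2\psi(v'),$$

which proves (2.2). Taking $v=(u'-x)-(u-x)$ gives the first part of (2.3), and $u'=x$ gives the second. Finally, (2.4) follows from Lagrange interpolation and $H\succeq0$. $\square$

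By (2.1) and (2.2), we can fix $\theta=\theta(d)>0$ such that

$$\tfrac\theta2H(u)[v]\le\rho(x,u)+D(x,v).\tag{2.5}$$

Equivalently, for all $x,u,\zeta$,

$$h(\zeta)\ge Q^h_{x,u}(\zeta):=\ell_x(\zeta)+\tfrac\theta2H(u)[\zeta-x]-\rho(x,u).\tag{2.6}$$

For $\Sigma\succeq0$, let $\Phi(x,\Sigma)=\mathbb ED(x,\xi)$, where $\xi\sim N(0,\Sigma)$.

**Lemma 2.4.** (i) *If $\xi'\sim N(0,\Sigma')$ and $\xi''\sim N(0,\Sigma'')$ are independent, then*

$$\Phi(x,\Sigma'+\Sigma'')-\Phi(x,\Sigma')=\mathbb ED(x+\xi',\xi'')\ge0.$$

(ii) $\Phi(u,\Sigma)\le C(\rho(x,u)+\Phi(x,\Sigma))$.

(iii) *For finitely many $P_i\succeq0$, we have $\sum_i\Phi(x,P_i)\le C\,\Phi(x,\sum_iP_i)$.*

*Proof.* Part (i) holds because the term linear in $\xi''$ has mean zero. Part (ii) follows from (2.2).

For (iii), take independent $\xi_i\sim N(0,P_i)$ and put $S_i=\sum_{j<i}\xi_j$. For $\tau\in[\frac12,1]$, part (i) and (2.1) give

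$$\Phi\Big(x,\sum_iP_i\Big)\ge\sum_i\mathbb ED(x+\tau S_i,\tau\xi_i)\ge c\sum_i\mathbb ED(x+\tau S_i,\xi_i).$$

The last sum is a nonnegative polynomial in $\tau$ of degree at most $d$. Its value at $0$ is therefore at most $C$ times its maximum on $[\frac12,1]$. $\square$

**Lemma 2.5.** *Let $\Sigma\succeq0$ and $r,\chi>0$. Suppose that finitely many $A_j\succeq0$ and $v_j\in r\Sigma^{1/2}\mathbb B$ satisfy $\sum_{i<j}A_i[v_j]\le\chi$ for every $j$. Then there are $P_j\succeq0$ with $\sum_jP_j\preceq\Sigma$ and*

$$A_j[v_j]\le2r^2\operatorname{tr}(A_jP_j)+2\chi.$$

*Proof.* Replacing $A_j$ by $\Sigma^{1/2}A_j\Sigma^{1/2}$ reduces the claim to $\Sigma=I$. Put

$$a=r^2/\chi,\qquad M_j=I+a\sum_{i<j}A_i,\qquad P_j=M_j^{-1}-M_{j+1}^{-1}.$$

Then $P_j\succeq0$, $\sum_jP_j\preceq I$ and $M_j[v_j]\le2r^2$. Let $\Lambda$ be the largest eigenvalue of $M_j^{-1/2}A_jM_j^{-1/2}$. We have $A_j[v_j]\le2r^2\Lambda$, while diagonalization gives

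$$\operatorname{tr}(A_jP_j)\ge\Lambda-\frac{\Lambda}{1+a\Lambda}\ge\Lambda-\frac1a.\qquad\square$$

We now introduce the dual model. Let $\rho_L$ be the function $\rho$ of $L=\lambda^Tf+y^Tg$. The variables are $(u,u',y,\lambda,p)$.

$$\begin{aligned}\text{(SD)}\quad\max\ & f(u)+\big\{y^Tg(u)-\rho_L(u,u')-\tfrac\theta2p^T\nabla^2L(u')p-u^T[\nabla L(u)+\theta\nabla^2L(u')p]\big\}e\\ \text{s.t. }& -[\nabla L(u)+\theta\nabla^2L(u')p]\in C_1^*,\quad y\in C_2,\quad\lambda>0,\quad\lambda^Te=1.\end{aligned}$$

**Remark 2.6.** Setting $u'=u$ and replacing $\theta$ by $1$ gives $(\mathrm{ND}')_1$. The case $u=x$ of (2.6) is [2, Lemma 5], up to the constant. The second point lets us reuse old Hessians at every new point, which is essential in Subsection 3.3.

## 3 Main results

We first establish the duality relations and then turn them into a bound on the number of evaluations.

### 3.1 Weak and strong duality

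**Theorem 3.1** (Weak and strong duality for (MOP) and (SD)). *Let (MOP) be a convex polynomial program of degree $d$.*

(i) *If $x$ is feasible for (MOP), and $(u,u',y,\lambda,p)$ is feasible for (SD) with objective vector $\phi$, then $\lambda^Tf(x)\ge\lambda^T\phi$.*

(ii) *Suppose that a feasible $\bar x$ has multipliers $\lambda>0$ and $y\in C_2$ with $\lambda^Te=1$, $-\nabla L(\bar x)\in C_1^*$ and $\bar x^T\nabla L(\bar x)=y^Tg(\bar x)=0$. Then $(\bar x,\bar x,y,\lambda,0)$ is efficient for (SD) and has objective vector $f(\bar x)$.*

*Proof.* Put $A=\nabla^2L(u')$ and $a=\nabla L(u)+\theta Ap$. By (2.6) and $A[x-u-p]\ge0$,

$$\lambda^Tf(x)\ge L(x)\ge L(u)-\rho_L(u,u')-\tfrac\theta2A[p]+a^T(x-u)=\lambda^T\phi+a^Tx.$$

Since $a^Tx\ge0$, this proves (i). The point in (ii) is feasible with value $f(\bar x)$, and (i) shows that no dual value dominates it. $\square$

### 3.2 Converse duality

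Let $(L_w)$ be a normalized family. Restricting to lines through the origin shows that $|L_w|\le C$ on $2\mathbb B$. Convexity and (2.1) then give, for $h=L_w$,

$$\|\nabla h(x)\|\le C,\qquad D(x,v)\le C(\|v\|^2+\|v\|^d)\qquad(x\in\mathbb B,\ v\in\mathbb R^n).\tag{3.1}$$

For $\omega\in(0,1]$, put $\tilde L_w=L_w+\omega\|\cdot\|^2$. These polynomials also satisfy (3.1). Let $x^*$ minimize $\max_w\tilde L_w$ on $X$, with value $t^*\in[-1,2]$.

**Theorem 3.2** (Quantitative converse duality). *There is $w^*\in W$ such that $G=\tilde L_{w^*}-t^*$ is nonnegative on $X$, vanishes at $x^*$, and satisfies*

$$\operatorname{gap}(x)^2\le C\Big(\omega+\sqrt{G(x)/\omega}\Big)\qquad(x\in X).$$

*Proof.* The minimax theorem gives $w^*$ with $\min_X\tilde L_{w^*}=t^*$. Since $\tilde L_{w^*}(x^*)\le t^*$, the minimum is attained at $x^*$. Strong convexity gives $G(x)\ge\omega\|x-x^*\|^2$. Also $F(x^*)\le t^*\le\min_XF+\omega$. Hence (3.1) yields

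$$F(x)-\min_XF\le\omega+C\sqrt{G(x)/\omega}.$$

By the minimax theorem again, there is $\zeta\in X$ at which the linearization of every $L_w$ at $x$ is at most $F(x)-\operatorname{gap}(x)$. For $\tau\in[0,1]$, (3.1) gives

$$\min_XF\le F(x+\tau(\zeta-x))\le F(x)-\tau\operatorname{gap}(x)+C\tau^2.$$

As $\operatorname{gap}(x)\le C$, we may take $\tau=c\operatorname{gap}(x)$. This gives $\operatorname{gap}(x)^2\le C(F(x)-\min_XF)$. $\square$

**Remark 3.3.** This is the classical recovery of a primal solution from a strongly convex Lagrangian. The regularization takes the place of the nonsingular Hessian assumed in [17]. It allows us to control one unknown polynomial instead of all the constraints.

### 3.3 The number of evaluations

**Theorem 3.4** (Main theorem). *There is a randomized method which, for every normalized family, every nonempty compact convex $X\subseteq\mathbb B$ and every $\varepsilon\in(0,\frac12]$, returns $x\in X$ with $\operatorname{gap}(x)\le\varepsilon$. Its expected number of evaluations is at most*

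$$n^{1/3}\exp\big(C\sqrt{\log n}\,\big)\log^2(1/\varepsilon),\tag{3.2}$$

*where $C$ depends only on $d$.*

The method consists of *runs*, each at a trial level $t$. A run uses the following parameters, whose values are fixed below:

- integers $b\ge2$, $\nu\ge1$ and $N$, with $k=b^\nu$;
- numbers $\alpha,\delta\in(0,\frac12]$ and $r,s,\eta\in(0,1]$, with $\gamma=\delta/k$;
- a budget $B=Cn\log(2/\eta)$.

A run maintains a point $x\in X$, the set $U$ of evaluated points, and a pair $(z,\Sigma)$. Initially $x=z$ is any point of $X$, $U$ is empty and $\Sigma=I/n$. A pair is *admissible* if $z\in X$, $\Sigma\succ0$ and

$$\mathbb E_{\xi\sim N(0,\Sigma)}\,Q^{\tilde L_w}_{a,u}(z+\xi)\le t\qquad\text{for all }w\in W\text{ and }a,u\in U.\tag{3.3}$$

These conditions are determined by the evaluations already made.

**Projection.** To *project* is to replace $(z,\Sigma)$ by the admissible pair $(z',\Sigma')$ that minimizes

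$$\Delta=\Sigma^{-1}[z'-z]+\operatorname{tr}(\Sigma^{-1}\Sigma')-n-\log\det(\Sigma^{-1}\Sigma').$$

Note that $\Delta\ge\Sigma^{-1}[z'-z]$. The run *aborts* if no admissible pair exists, or if the sum of the values $\Delta$ over its projections exceeds $B$.

**Step.** Given an input $x$ and the starting point $x_0$ of the current epoch, do the following.

1. Draw $\xi\sim N(0,\Sigma)$. Evaluate at $x$ and at the nodes of $[x_0,x_0+s\xi]$. Project.
2. With $(z,\Sigma)$ the current pair, evaluate at $\hat x=x+\gamma(z-x)$. Project to obtain $(z',\Sigma')$, and put $v=\gamma(z'-z)$. If $v\notin r\Sigma^{1/2}\mathbb B$, repeat this item with the new pair.
3. Evaluate at the nodes of $[\hat x,\hat x+v]$. Output $x^+=\hat x+(1-\alpha)v$.

Both $\hat x$ and $\hat x+v=x+\gamma(z'-x)$ lie in $X$, so $x^+\in X$.

**Blocks and epochs.** A block of height $0$ is a step. A block of height $l\ge1$ with input $x^0$ performs $b$ blocks of height $l-1$ in succession, obtaining $x^1,\dots,x^b$. It outputs

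$$\bar x=\sum_{i=0}^b\pi_ix^i,\qquad\pi_b=\frac12,\qquad\pi_i=\frac1{2b}\quad(i<b).$$

An *epoch* is a block of height $\nu$, so it contains $k$ steps. A run performs $N$ successive epochs and outputs the last point. The pair and the set $U$ are carried along throughout.

**Lemma 3.5.** *If an admissible pair exists, the projection is well defined and $\Sigma'\preceq\Sigma$. If $t\ge t^*+\eta$, the run does not abort.*

*Proof.* Associate with a pair the matrix

$$Z=\begin{pmatrix}1&z^T\\ z&\Sigma+zz^T\end{pmatrix}.$$

Conditions (3.3) are linear in $Z$. Thus the admissible matrices form a relatively closed convex subset of the positive definite cone. Moreover,

$$\Delta=\Delta(Z',Z)=\operatorname{tr}(Z^{-1}Z')-\log\det(Z^{-1}Z')-n-1$$

is strictly convex in $Z'$ with compact sublevel sets. So the minimizer exists and is unique.

For any $v$ and small $\tau>0$, the pair $(z',\Sigma'-\tau vv^T)$ is still admissible. Differentiating at $\tau=0$ gives $(\Sigma')^{-1}[v]\ge\Sigma^{-1}[v]$. Hence $\Sigma'\preceq\Sigma$.

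For every admissible $Z^*$, optimality of $Z'$ gives

$$\Delta(Z^*,Z)-\Delta(Z^*,Z')-\Delta(Z',Z)=\operatorname{tr}\big((Z^{-1}-(Z')^{-1})(Z^*-Z')\big)\ge0.$$

If $t\ge t^*+\eta$, then (2.6) and (3.1) show that $(x^*,c\eta I/n)$ is always admissible. Take its matrix as $Z^*$ and sum over the projections. Their total cost is at most $4n+n\log(1/(c\eta))$, which is at most $B$ when the constant in $B$ is large enough. $\square$

Now consider a run with $t\le t^*+2\eta$, and put

$$h=G-2\eta.$$

The symbols $H,\ell,D,\rho,\Phi$ refer to this $h$ for the rest of the subsection.

For the analysis only, we continue an aborted run by taking $(x^*,0)$ as the result of the aborting projection and of every later one. The matrices $\Sigma$ still decrease, and item 2 still terminates. By (3.3), or by (2.6) and $h(x^*)\le0$, every projected pair satisfies

$$\tfrac\theta2\big(H(u)[z-a]+\operatorname{tr}(H(u)\Sigma)\big)\le\rho(a,u)-\ell_a(z)\qquad(a,u\in U).\tag{3.4}$$

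Taking $u=a$ shows that $\ell_a(z)\le0$.

**Lemma 3.6** (Contraction over an epoch). *There are constants $\alpha,s,k_0$ and $C$, depending only on $d$, with the following property. Suppose that $k\ge k_0$, and put*

$$K=C^\nu b^3,\qquad\delta=\frac1{8K^2},\qquad\kappa=\frac{\delta}{2K^2},\qquad r^2=\frac{\kappa}{8K}.$$

*If an epoch takes $(x_0,\Sigma_0)$ to $(x_{\rm out},\Sigma_k)$, then, conditionally on the past,*

$$\mathbb E\big[h(x_{\rm out})+\kappa\Phi(x_{\rm out},\Sigma_k)\big]\le\beta\big[h(x_0)+\kappa\Phi(x_0,\Sigma_0)\big],$$

*where $\beta\in[\frac12,1-\delta/K]$ is nonrandom.*

*Proof.* Number the steps $j=0,\dots,k-1$. Let $x_j$ and $\Sigma_j$ be the point and matrix at the start of step $j$. Let $z_j,z_j',\hat x_j,v_j$ come from its last execution of item 2. Put

$$\mu_j=-\ell_{x_j}(z_j)-\ell_{\hat x_j}(z_j'),\qquad E_j=D(\hat x_j,v_j).$$

Both terms in $\mu_j$ are nonnegative. For a block $I$ of positive height, put

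$$J_I=\sum_i\pi_ih(x^i)-h(\bar x)=\sum_i\pi_i\rho(\bar x,x^i)\ge0.$$

Define the total gain, the total error and their sum by

$$\Gamma=\sum_j\big(\gamma\mu_j+\rho(x_j,\hat x_j)\big)+\sum_IJ_I,\qquad\mathcal E=\sum_jE_j,\qquad Y=\Gamma+\mathcal E.$$

Write $\Phi_0=\Phi(x_0,\Sigma_0)$. We will show that the gain pays for both the error and the new value of $\Phi$. The constants in parts (a)–(d) do not depend on $\delta$ or $r$, and $K$ is chosen large enough to dominate them.

**(a) Descent.** Omitting the index $j$, we have the identities

$$h(\hat x)=(1-\gamma)h(x)+\gamma\ell_x(z)+\rho(x,\hat x),$$

$$h(\hat x+v)=(1-\gamma)\big(h(x)-\rho(\hat x,x)\big)+\gamma\ell_{\hat x}(z')+E.$$

By (2.3), we can fix $\alpha\le\frac12$ such that $\rho(\hat x,x)\ge8\alpha\rho(x,\hat x)$ always holds. Combining the identities with weights $\alpha$ and $1-\alpha$, and using convexity, gives

$$h(x^+)\le(1-\gamma)h(x)-\alpha\big(\gamma\mu+\rho(x,\hat x)\big)+E.$$

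Define $\beta_0=1-\gamma$ and $\beta_l=\sum_i\pi_i\beta_{l-1}^i$. For $1\le l\le\nu$,

$$\beta_l\ge\beta_{l-1}^b\ge(1-\gamma)^k\ge\tfrac12,\qquad 1-\beta_l\ge\tfrac12(1-\beta_{l-1}^b)\ge\tfrac b4(1-\beta_{l-1}).$$

Thus $\beta:=\beta_\nu$ lies in $[\frac12,1-4^{-\nu}\delta]$.

By induction, a block of height $l$ satisfies

$$h(\text{output})\le\beta_l\,h(\text{input})-\alpha4^{-l}(\text{its gain})+(\text{its error}),$$

where its gain and error are the parts of $\Gamma$ and $\mathcal E$ belonging to it and its sub-blocks. Indeed, its $j$th sub-block enters with coefficient $\sum_{i\ge j}\pi_i\beta_{l-1}^{i-j}\in[\frac14,1]$, and the final averaging subtracts $J_I$. Hence

$$h(x_{\rm out})\le\beta h(x_0)-\Gamma/K+\mathcal E\le\beta h(x_0)-Y/K+2\mathcal E.\tag{3.5}$$

**(b) Movement within the epoch.** In a block $I$, (2.3) gives

$$\rho(x^0,x^i)\le CbJ_I,\qquad\rho(x^0,\bar x)\le CbJ_I.$$

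Each $x_j$ is reached from $x_0$ by at most $\nu$ moves of the form $x^0\to x^i$. Also $\rho(x_j,\hat x_j)\le\Gamma$, and $\rho(\hat x_j,u)\le E_j$ for $u\in[\hat x_j,\hat x_j+v_j]$.

Let $\Omega$ be the maximum of $\rho$ over all pairs chosen from the points $x_j$, these segments and $x_{\rm out}$. Repeated use of (2.3) gives $\Omega\le C^\nu bY$. Since $\sum_j\mu_j\le\Gamma/\gamma$,

$$\sigma:=\Omega+\frac1k\sum_j\mu_j\le C^\nu bY/\delta.\tag{3.6}$$

We also claim that any $P_j\succeq0$ with $\sum_jP_j\preceq\Sigma_0$ satisfy

$$\sum_j\Phi(x_j,P_j)\le C^\nu(\Phi_0+b^2\Gamma).\tag{3.7}$$

Let $T_l$ be the sum of $\Phi(\text{input of }I,\sum_{j\in I}P_j)$ over the blocks $I$ of height $l$. In each block, Lemma 2.4(ii) moves the inputs of its sub-blocks to its own input at total cost $Cb^2J_I$. Lemma 2.4(iii) then combines their matrices. Thus $T_{l-1}\le CT_l+Cb^2\Gamma$. Since $T_\nu\le\Phi_0$, (3.7) follows.

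**(c) The error.** We prove that

$$\mathcal E\le Kr^2\Phi_0+K(r^2+\delta)Y.\tag{3.8}$$

If $\sigma=0$, then every $E_j\le\Omega$ vanishes. So suppose that $\sigma>0$.

Let $A_j$ be the sum of the Hessians at the nodes of $[\hat x_j,\hat x_j+v_j]$. By (2.4), $E_j\le CA_j[v_j]$. We have

$$v_j=\gamma\big((z_j'-\hat x_j)-(1-\gamma)(z_j-x_j)\big).$$

For $i<j$, the nodes defining $A_i$ belong to $U$ before $z_j$ and $z_j'$ are computed. Applying (3.4) with $a=x_j$ and with $a=\hat x_j$ gives

$$A_i[v_j]\le C\gamma^2(\mu_j+\Omega)\qquad(i<j).$$

Divide the steps into classes according to $2^l\sigma\le\mu_j+\sigma<2^{l+1}\sigma$, for $l\ge0$. Since $\sum_j(\mu_j+\sigma)\le2k\sigma$, class $l$ has at most $2^{1-l}k$ members. In particular there are at most $2+\log_2k\le C^\nu b$ nonempty classes.

Within a class, $\sum_{i<j}A_i[v_j]\le C\gamma^2k\sigma$. Also $v_j\in r\Sigma_0^{1/2}\mathbb B$, because the matrices $\Sigma$ decrease. Lemma 2.5 gives matrices $P_j\succeq0$, with sum at most $\Sigma_0$ in each class, such that

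$$E_j\le Cr^2\operatorname{tr}(A_jP_j)+C\gamma^2k\sigma.$$

By (2.5) and (2.3),

$$\operatorname{tr}(A_jP_j)\le C\big(\rho(x_j,\hat x_j)+E_j+\Phi(x_j,P_j)\big).$$

Sum over $j$, and apply (3.7) to each class with zero matrices outside it. This yields

$$\mathcal E\le C^\nu b^3r^2(\Phi_0+Y)+C\delta^2\sigma.$$

Now (3.6) proves (3.8).

**(d) The new value of $\Phi$.** Put $\psi=D(x_0,\cdot)$ and $\varphi_j=\Phi(x_0,\Sigma_j)$. Let $\mathbb E_j$ denote expectation given the past before step $j$. Let $\xi$ be the sample of that step, and let $A$ be the sum of the Hessians at the nodes of $[x_0,x_0+s\xi]$.

Gaussian integration by parts and (2.4) give

$$\mathbb E_j\psi(s\xi)=\int_0^s\tau\,\mathbb E_j\operatorname{tr}\big(H(x_0+\tau\xi)\Sigma_j\big)\,d\tau\le Cs^2\,\mathbb E_j\operatorname{tr}(A\Sigma_j).$$

Apply (3.4) with $a=x_j$ to the pair containing $z_j$, whose matrix dominates $\Sigma_{j+1}$. Together with (2.3), this gives

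$$\operatorname{tr}(A\Sigma_{j+1})\le C\big(\mu_j+\Omega+\psi(s\xi)\big).$$

Neither constant depends on $s$. We now fix $s=s(d)$ so small that

$$\mathbb E_j\operatorname{tr}\big(A(\Sigma_j-\Sigma_{j+1})\big)\ge\mathbb E_j\psi(s\xi)-C\,\mathbb E_j(\mu_j+\Omega)\ge c\varphi_j-C\,\mathbb E_j(\mu_j+\Omega).\tag{3.9}$$

The last inequality uses (2.1).

Given the past and $\xi$, the matrix $\Sigma_{j+1}$ is determined. Take conditionally independent $\xi'\sim N(0,\Sigma_{j+1})$ and $\xi''\sim N(0,\Sigma_j-\Sigma_{j+1})$. For a node $u$ and $T\ge1$, apply (2.5) at the point $x_0+\xi'$ to the vector $T\xi''$. By (2.1) and (2.3),

$$T^2H(u)[\xi'']\le C\big(\psi(\xi')+\psi(\xi)+T^dD(x_0+\xi',\xi'')\big).$$

Summing over the nodes and using Lemma 2.4(i), we see that the left side of (3.9) is at most

$$CT^{-2}\varphi_j+CT^{d-2}\,\mathbb E_j(\varphi_j-\varphi_{j+1}).$$

For a sufficiently large constant $T$, it follows that

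$$\varphi_j\le C\,\mathbb E_j(\mu_j+\Omega+\varphi_j-\varphi_{j+1}).$$

Sum over $j$ and use $\varphi_j\ge\varphi_k$ to obtain $\mathbb E\varphi_k\le C\,\mathbb E\sigma+C\Phi_0/k$. Lemma 2.4(ii) and (3.6) now give, for $k\ge k_0(d)$,

$$\mathbb E\Phi(x_{\rm out},\Sigma_k)\le\frac K\delta\,\mathbb EY+\frac14\Phi_0.\tag{3.10}$$

**(e) Combination.** Our parameters satisfy $r^2\le\delta$ and $4K\delta=1/(2K)$. So (3.5) and (3.8) imply

$$h(x_{\rm out})\le\beta h(x_0)-\frac Y{2K}+\frac\kappa4\Phi_0.$$

The variable $Y$ is bounded, since it involves only points of $X$. Take expectations and add $\kappa$ times (3.10). The terms in $\mathbb EY$ cancel, and the coefficient of $\Phi_0$ is $\kappa/2\le\beta\kappa$. $\square$

*Proof of Theorem 3.4.* Take $b=\lceil\exp\sqrt{\log n}\,\rceil$, and let $\nu\ge1$ be minimal with $k=b^\nu\ge\max\{n^{1/3},k_0\}$. Use the parameters of Lemma 3.6. Then

$$K\le\exp\big(C\sqrt{\log n}\,\big),\qquad n^{1/3}\le k\le Cbn^{1/3}.$$

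Put $\omega=c\varepsilon^2$, $\eta=\omega^4$ and $N=\lceil(K/\delta)\log(C/\eta)\rceil$.

*Cost of a run.* Apart from repetitions of item 2, each step uses at most $2d+4$ evaluations. Each repetition follows a projection with $\Delta>r^2/\gamma^2$. So there are at most $B\gamma^2/r^2=2KB/k^2$ repetitions in the whole run. The run therefore uses at most

$$C\big(K^3k+Kn/k^2\big)\log(2/\eta)\le n^{1/3}\exp\big(C\sqrt{\log n}\,\big)\log(1/\varepsilon)$$

evaluations.

*Accuracy of a run.* Suppose that $t\le t^*+2\eta$. By (3.1), the initial value of $h+\kappa\Phi$ is at most $C$. Lemma 3.6 shows that the output $x$ of the continued run satisfies $\mathbb Eh(x)\le C\beta^N\le\eta$. Since $G=h+2\eta\ge0$ on $X$,

$$\mathbb E\big[G(x)\,\mathbf 1_{\{\text{no abort}\}}\big]\le3\eta.\tag{3.11}$$

*Choice of the level.* First make a run at $t=3$, which cannot abort by Lemma 3.5. Then bisect $[-2,3]$, making a fresh run at each midpoint. The midpoint becomes the lower endpoint if the run aborts, and the upper endpoint otherwise. Stop when the length is at most $\eta$, and let $x$ be the output of the run at the final upper endpoint.

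By Lemma 3.5, the lower endpoint is always less than $t^*+\eta$. So the selected run has $t\le t^*+2\eta$ and did not abort. There are $O(\log(2/\eta))$ runs. Applying (3.11) conditionally to each run with $t\le t^*+2\eta$ and summing, we get

$$\mathbb EG(x)\le C\eta\log(2/\eta)\le C\omega^3.$$

Theorem 3.2 gives $\mathbb E\operatorname{gap}(x)^2\le C\omega\le\varepsilon^2/2$, if the constant in $\omega$ is small enough. Thus $\operatorname{gap}(x)\le\varepsilon$ with probability at least $\frac12$. Check this with one evaluation, and repeat the procedure until the check succeeds. The expected number of attempts is at most two, which proves (3.2). $\square$

**Corollary 3.7** (Evaluation bound for (MOP)). *Let (MOP) be a convex polynomial program of degree $d$, let $f^0\in\mathbb R^q$ be a reference point, and let $R>0$. Suppose that the set $S_R$ of feasible points in $R\mathbb B$ is nonempty, and that the data are scaled so that $|f_i-f_i^0|\le1$ and $\|g\|\le1$ on $R\mathbb B$.*

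*For $\varepsilon\in(0,\frac12]$, an expected number (3.2) of evaluations of $f$, $g$ and their first two derivatives suffices to find $x\in C_1\cap R\mathbb B$ and $\lambda\in\mathbb R^q_+$ with $\lambda^Te=1$ such that*

$$\operatorname{dist}(g(x),C_2^*)\le\varepsilon,\qquad\lambda^T(f(x')-f^0)\ge\max_i(f_i(x)-f_i^0)-\varepsilon\quad\text{for all }x'\in S_R.$$

*In particular, no point of $S_R$ improves every objective by more than $\varepsilon$.*

*Proof.* Let $X=C_1\cap R\mathbb B$. Let $W$ consist of the pairs $(\lambda,y)$ with $\lambda$ in the unit simplex, $y\in C_2$ and $\|y\|\le3/\varepsilon$. For $L_w=\lambda^T(f-f^0)+y^Tg$, we have

$$F(x)=\max_i(f_i(x)-f_i^0)+\frac3\varepsilon\operatorname{dist}(g(x),C_2^*).$$

Rescale the variable by $R$, divide the family by $1+3/\varepsilon$, and apply Theorem 3.4 with accuracy $\varepsilon^2/4$. In the original scale, $\operatorname{gap}(x)\le\varepsilon$. Let $w=(\lambda,y)$ attain the maximum in the definition of the gap. For $x'\in S_R$,

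$$1\ge\lambda^T(f(x')-f^0)\ge L_w(x')\ge F(x)-\varepsilon.$$

Both assertions follow, since $\max_i(f_i(x)-f_i^0)\ge-1$. $\square$

**Remark 3.8.** (i) Every weakly efficient value over $S_R$ can be reached. Taking it as $f^0$ gives $f_i(x)\le f_i^0+\varepsilon$ for all $i$. The cones may be polyhedral, second order, semidefinite or any others.

(ii) The bound counts evaluations only, and some of them may lie outside $X$. Each projection is a convex problem whose size does depend on $q$ and $m$.

(iii) The points $x,\hat x,z$ follow the pattern of accelerated level methods [11], and the projection inequality is Bregman's [5]. Charging errors to a growing metric is related to width reduction [1, 8]. Part (d) plays the role that Lewis weights play in [9, 10]. The two-point inequalities (3.3) and the nested averaging are what make the scheme work for a Lagrangian that it never identifies.

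### 3.4 The exponent

**Theorem 3.9.** *Let $d\ge6$ be even and let $n$ be sufficiently large. There is $c=c(d)>0$ with the following property. Suppose that a randomized method finds, with probability at least $\frac12$, a $cn^{-d/2}$-minimizer over $\mathbb B$ of each convex polynomial of degree at most $d$ with absolute value at most $1$ on $\mathbb B$. Then it needs at least $c\,n^{(d-4)/(3d+3)}$ evaluations in the worst case.*

*Proof.* We hide a chain function, of the kind used in [3], in a random tensor. Let $T=\lfloor c\,n^{(d-4)/(3d+3)}\rfloor$. Take independent $\zeta_1,\dots,\zeta_T\sim N(0,I/n)$ and an independent standard Gaussian element $\Xi$ of the space of symmetric $d$-tensors. Put

$$a_i=\zeta_i-\zeta_{i+1},\qquad\alpha=\frac1{2\sqrt T},\qquad\eta=4^{-d-1}T^{1-3d/2},\qquad\sigma=\frac{\eta}{C\sqrt n},$$

$$h(x)=(\alpha-\zeta_1^Tx)^d+\langle\mathcal T,x^{\otimes d}\rangle+\eta\|x\|^d,\qquad\mathcal T=\sum_{i<T}a_i^{\otimes d}+\sigma\Xi.$$

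Two events hold together with probability at least $0.9$. First, the Gram matrix of the $\zeta_i$ is within $\frac12$ of $I$, because its expected squared Frobenius distance from $I$ is at most $2T^2/n$. Second, $|\langle\Xi,v_1\otimes\dots\otimes v_d\rangle|\le C\sqrt n$ for all unit vectors $v_i$, by the Gaussian tail bound on a net of size $C^n$.

Choose the constant in $\sigma$ large enough. On these events, $\eta\|x\|^d+\sigma\langle\Xi,x^{\otimes d}\rangle$ is convex and lies between $0$ and $2\eta\|x\|^d$. So $h$ is convex and $|h|\le C$ on $\mathbb B$. Some point of $\mathbb B$ has $\zeta_i^Tx=\alpha$ for all $i$, whence $\min_{\mathbb B}h\le2\eta$. If $\zeta_T^Tx\le\alpha/2$, Jensen's inequality gives $h(x)\ge T(\alpha/(2T))^d=4\eta$. Since $T\le n^{1/3}$, success on $h/C$ requires an output with $\zeta_T^Tx>\alpha/2$.

Suppose that the method makes at most $T-2$ evaluations $x_1,x_2,\dots$, and tell it $\zeta_1$. On inputs outside the class, cut it off after that many evaluations and let it output a point of $\mathbb B$. Let $V_t$ be the span of the symmetrizations of $x_j^{\otimes(d-2)}\otimes v\otimes v'$, for $j\le t$ and $v,v'\in\mathbb R^n$. Let $\Pi_t$ be the orthogonal projection onto $V_t\cap V_{t-1}^\perp$. Answering the $t$th query with $\Pi_t\mathcal T$ supplies all the required information.

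Compare this with an ideal experiment whose $t$th answer is $\Pi_t(\sum_{i\le t}a_i^{\otimes d}+\sigma\Xi)$. In the ideal experiment, $V_t$ is independent of $a_i$ for $i>t$, and the output is independent of $\zeta_T$. Hence $\zeta_T^Tx>\alpha/2$ has probability at most $16T/n$ there.

We have $\dim V_t\le Tn^2$, and each $\phi\in V_t$ is a sum of at most $CTn$ rank one tensors. A matrix $M$ satisfies $(\operatorname{tr}M)^2\le\operatorname{rank}(M)\|M\|_F^2$. Applying this to slices shows that every iterated partial trace of $\phi$ has squared norm at most $CTn\|\phi\|^2$. Wick's formula therefore gives, for each fixed such $\phi$,

$$\mathbb E\langle\phi,a_i^{\otimes d}\rangle^2\le CTn^{1-d}\|\phi\|^2.$$

Summing over an orthonormal basis of $V_t$ gives $\mathbb E\|\Pi_ta_i^{\otimes d}\|^2\le CT^2n^{3-d}$ for $i>t$ in the ideal experiment.

Given the $\zeta_i$, the method's random seed and the earlier answers, the $t$th answer is Gaussian with covariance $\sigma^2\Pi_t$ in both experiments. The relative entropy of the ideal joint law with respect to the true one is thus

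$$\frac1{2\sigma^2}\sum_t\mathbb E\Big\|\Pi_t\sum_{i>t}a_i^{\otimes d}\Big\|^2\le C\sigma^{-2}T^5n^{3-d}\le CT^{3d+3}n^{4-d}.$$

This is at most $0.02$ if the constant in $T$ is small. By Pinsker's inequality, the laws differ by at most $0.1$ in total variation. So the probability that both events hold and the method succeeds is at most $0.1+16T/n$. The hypothesis makes it at least $0.45$, a contradiction. $\square$

**Remark 3.10.** By Markov's inequality, the same lower bound holds, up to a factor of two, for the expected cost of a method that always succeeds. Since $(d-4)/(3d+3)\to1/3$, the exponent in (3.2) cannot be replaced by a smaller one independent of $d$.

## 4 Conclusion

For convex polynomial multiobjective programs of fixed degree with arbitrary cone constraints, we have obtained the following.

(i) The two-point model (SD) satisfies weak duality, and satisfies strong duality at Karush–Kuhn–Tucker points with positive weights.

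(ii) On a given ball with scaled data, a certified $\varepsilon$-solution costs an expected $n^{1/3+o(1)}\log^2(1/\varepsilon)$ second order evaluations, however many objectives and constraints there are. At inverse polynomial accuracy, first order methods need nearly $n$ evaluations [4].

(iii) The exponent $1/3$ is the smallest one valid for all degrees.

We have not determined the best exponent for each individual degree with arbitrary cone constraints, or whether randomization can be avoided.
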